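# How Many Equivalent Solutions Can a Latent Feature Model Have?

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent feature model (LFM) $X=ZW$ with $K$ binary features and full-rank $W$ has a unique solution when all $2^K$ feature combinations occur among the rows of $Z$. We ask how many equivalent solutions can remain when only $M$ combinations occur. For every $K\le M\le 2^K$, the maximum is shown to be
$$\Big(\Theta(1)\cdot\frac{2^K}{M}\Big(\frac{\ell}{K}+\frac1\ell\Big)\Big)^K,\qquad \ell=\log_2\frac{2M}{K},$$
so the worst case changes its nature at $M=2^{\Theta(\sqrt K)}$. Above this transition we determine the maximum within a factor $K^{O(K/\log M)}$. It is a staircase, which drops by about $2^K$ just after each power of two. On an interval below each power of two we obtain the exact maximum and all matrices attaining it. In particular, for large $K$, a single bias feature is the worst case among all models that show a fraction $3/8+\epsilon$ of the combinations.

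## 1 Introduction

An LFM explains each instance of data as a sum of hidden features [1]. These features can be interpreted only if the data determine them, and several conditions for this are known. Slawski et al. [2] and Yen et al. [3] studied uniqueness for random binary factors. Gu et al. [4] proved it within the class of models in which each feature occurs alone in some instance.

Suzuki et al. [5] went from deciding uniqueness to counting solutions. Their count is one when all $2^K$ combinations are observed, at least three when two features are disjoint or nested, and at least $(K+1)2^{K-2}$ when a bias feature is present. (This is the value proved in their supplement; their main text prints the exponent $K-1$.) Their estimator searches among these solutions, so the count measures its search space. Lin and Xu [6] compute an analogous count for Boolean factor models by enumeration.

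Data seldom show every combination, which raises a question: *if $M$ distinct combinations are observed, how many equivalent solutions can remain?*

The strongest bound we know comes from polyhedral combinatorics. A theorem of Kupavskii and Weltge [7] implies that at most $(K+1)2^K/M$ vectors are candidates for a column of $Z$. The number of solutions is therefore at most
$$\Big(\frac{e(K+1)}{K}\cdot\frac{2^K}{M}\Big)^K. \tag{1}$$
The refinement of Kupavskii and Tsarev [8] changes (1) by a bounded factor. For $M\le2^{K/2}$ the bound on candidates is attained up to a constant, so counting candidates cannot give much more. One has to know which sets of candidates are linearly independent.

This paper makes three contributions. First, we determine the maximum for every $M$ up to a constant factor per feature, which improves (1) by as much as $K^{K/2-o(K)}$. Secondly, for $M\ge 2^{C\sqrt K}$ we remove that constant factor and find a staircase. Thirdly, we find the exact maximum on a part of every step, and show that the range $M\ge2^{C\sqrt K}$ of this result is optimal up to the value of $C$.

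## 2 Latent Feature Models

We consider the noiseless model $X=ZW$, where $Z\in\{0,1\}^{N\times K}$ and $W\in\mathbb R^{K\times D}$ both have rank $K$. As in [5], every equivalent solution has the form $(ZU,U^{-1}W)$ with $U$ in
$$H(Z)=\{U\in\mathbb R^{K\times K}:\det U\ne0,\ ZU\in\{0,1\}^{N\times K}\}.$$
We identify solutions that differ by a permutation of the features.

**Definition 1.** Let $E(Z)=|H(Z)/\mathcal S_K|$. For $K\le M\le2^K$, let $E_{\max}(K,M)$ be the maximum of $E(Z)$ over all $N$ and all $Z$ of rank $K$ with at least $M$ distinct rows.

Call $b\in\mathbb R^K$ a *candidate* if $Zb\in\{0,1\}^N$. Then $E(Z)$ is the number of unordered bases of $\mathbb R^K$ consisting of candidates.

Logarithms are to base 2, and $[x^k]f$ is the coefficient of $x^k$ in $f$. Whenever an integer $t\le K$ is given, we write $r=K-t$. Implicit constants are absolute unless stated otherwise.

## 3 Analyses of the Number of Equivalent Solutions

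### 3.1 Two Families of Models

Call a feature an *outlier* if it is active in just one combination and is the only active feature there. Both families below contain the zero row.

- **The model $Z_{K,t,m}$**, for $0\le m<t$. The last $r$ features are outliers. The first $t$ take every combination, except that feature $t$ is disjoint from features $1,\dots,m$. There are $2^{t-1}+2^{t-1-m}+r$ distinct rows.
- **The model $Z'_{K,n,k}$.** There are $n$ unconstrained features, freely combined with $k$ mutually exclusive ones. The other $K-n-k$ features are outliers. There are at least $(k+1)2^n$ distinct rows.

We write $Z_{K,t}=Z_{K,t,0}$. Its set of candidates is
$$B_{K,t}=\{0,e_1,\dots,e_t\}\times\{0,1\}^r.$$
This configuration is Example 5 of [8], where it motivates a conjecture on the number of candidates. The constraint defining $Z_{K,t,m}$ appears in [9, Proposition 2.6]. The model $Z'_{K,n,K-n}$ has at least $2^{K-n}$ candidates, which gives the near-equality in the candidate bound mentioned in Section 1.

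### 3.2 Order of Growth

**Theorem 1.** There are constants $c,C>0$ such that, for all $K\le M\le2^K$ and $\ell=\log(2M/K)$,
$$c\,\frac{2^K}{M}\Big(\frac\ell K+\frac1\ell\Big)\le E_{\max}(K,M)^{1/K}\le C\,\frac{2^K}{M}\Big(\frac\ell K+\frac1\ell\Big).$$

The two terms have different causes. For $\ell\ge\sqrt K$ the order is attained by free features together with outliers. For $\ell\le\sqrt K$ it is attained by adding a group of about $K/\ell$ mutually exclusive features.

### 3.3 The Staircase

For $0\le m\le t\le K$, put
$$\Phi(K,t,m)=[x^K]\,(e^{2x}-1)^m(e^x-1)^{t-m}.$$

**Theorem 2.** There are constants $C_0,C$ with the following property. Let $C_0\sqrt K\le t\le K$ and $2^{t-1}<M\le2^t$, and put $m=\big\lfloor\log\frac{2^{t-1}}{M-2^{t-1}}\big\rfloor$. Then
$$\tfrac14\,2^{rK}\Phi(K,t,m)\le E_{\max}(K,M)\le K^{CK/t}\,2^{rK}\Phi(K,t,m).$$

The two bounds always differ by a factor $2^{o(K)}$, and by a polynomial factor when $t$ is proportional to $K$.

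We have $\Phi(K,t,t)=2^K\Phi(K,t,0)$, and raising $m$ by one multiplies $\Phi$ by at most $2e^{2K/t}$ (Lemma 1). Hence the maximum falls by a factor $2^{K+o(K)}$ as $M$ runs from $2^{t-1}+1$ to $2^t$. For fixed $\epsilon>0$, all but a factor $2^{o(K)}$ of the fall has occurred by $M=(1+\epsilon)2^{t-1}$.

### 3.4 The Exact Maximum

**Theorem 3.** Fix $\epsilon>0$, let $K$ be sufficiently large in terms of $\epsilon$, and let $C_0\sqrt K\le t\le K$. If $Z$ has rank $K$ and at least $(\frac34+\epsilon)2^t$ distinct rows, then
$$E(Z)\le E(Z_{K,t}).$$
Equality holds if and only if an invertible affine map sends the rows of $Z$, together with the zero vector, to rows of $Z_{K,t}$.

Thus $E_{\max}(K,M)=E(Z_{K,t})$ whenever $(\frac34+\epsilon)2^t\le M\le2^t+r$. This number lies between $\frac14$ and $e^{2K/t}$ times $2^{rK}\Phi(K,t,0)$ (Section B).

Both hypotheses are sharp.

- The constant $3/4$ cannot be lowered. The model $Z_{K,t,1}$ has $\frac342^t+r$ rows, and its candidates strictly contain $B_{K,t}$.
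- The conclusion fails when $\log K\le t\le c'\sqrt K$ for a small constant $c'$. Indeed, $E(Z_{K,t})^{1/K}\le e(t+1)2^r/K$, whereas Theorem 1 gives $E_{\max}(K,2^t)^{1/K}\ge c2^r/(t+1)$.

## 4 Outline of the Arguments

Rows and candidates play symmetric roles, and we use both.

We first remove the rows one dimension at a time, choosing each hyperplane by a bound on spherical codes. This shows that an unusually large set of candidates must be concentrated on a subspace, and so contains few bases. Theorem 1 follows.

For a nearly extremal model above the transition, the same argument places a constant fraction of the rows in dimension slightly larger than $t$. Removing candidates in the same way then reduces that dimension to $t+O(1)$. Modulo a suitable subspace, the candidates now lie on independent lines, and their bases can be counted. Complete proofs are in the Supplemental Materials.

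## 5 Examples

The table lists some consequences for large $K$. Its first line also follows from Melo and Winter [9, Theorem 3.1].

| Distinct rows $M$ | $E_{\max}(K,M)$ |
|---|---|
| $M>\frac342^K$ | $1$ |
| $(\frac38+\epsilon)2^K\le M\le2^{K-1}+1$ | $(K+1)2^{K-2}$ |
| $(\frac34+\epsilon)2^{K-r}\le M\le2^{K-r}+r$, $r$ fixed | $\Theta_r(K^r2^{rK})$ |
| $M\approx2^{\sqrt K}$ | $\big(\Theta(1)\,2^K/(M\sqrt K)\big)^K$ |
| $M=K^2$ | $\big(\Theta(1)\,2^K/(M\log K)\big)^K$ |

The second line is attained by a bias feature together with $K-1$ free features. So the lower bound of [5] for that model is also an upper bound for every model with at least $(\frac38+\epsilon)2^K$ distinct rows.

These are worst-case statements, and we have not optimized the constants. Outside the intervals of Theorem 3 and the first line of the table, we do not determine the exact maximum.

## References

[1] T. Griffiths and Z. Ghahramani. Infinite latent feature models and the Indian buffet process. NIPS, 2005.

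[2] M. Slawski, M. Hein and P. Lutsik. Matrix factorization with binary components. arXiv:1401.6024.

[3] I. E.-H. Yen et al. Latent feature Lasso. ICML, 2017.

[4] Y. Gu, C. Huang and Z. Xu. CRYSTAL: Cluster-geometry-inspired spectral algorithm for binary latent feature models. arXiv:2612.18930.

[5] R. Suzuki, S. Takahashi, M. Petladwala and S. Kohmoto. Solving non-identifiable latent feature models. arXiv:1809.03776.

[6] M. Lin and G. Xu. Characterizing identifiability in Boolean factor models. arXiv:2610.02682.

[7] A. Kupavskii and S. Weltge. Binary scalar products. arXiv:2008.07153.

[8] A. Kupavskii and D. Tsarev. Stability for binary scalar products. arXiv:2404.17933.

[9] N. Melo and A. Winter. Intersection patterns of linear subspaces with the hypercube. arXiv:1712.01763.

[10] P. Erdős. On a lemma of Littlewood and Offord. Bull. Amer. Math. Soc. 51, 1945.

[11] R. A. Rankin. The closest packing of spherical caps in $n$ dimensions. Proc. Glasgow Math. Assoc. 2, 1955.

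# Supplemental Materials

## A Binary pairs

A *binary pair* of dimension $K$ consists of a finite set $A$ in a $K$-dimensional real vector space and a finite set $B$ in its dual. Both sets span, both contain $0$, and $\langle a,b\rangle\in\{0,1\}$ for all $a\in A$ and $b\in B$. The definition is symmetric in $A$ and $B$. Let $E(B)$ be the number of bases contained in $B$.

The rows of $Z$ together with $0$, and the candidates of $Z$, form a binary pair with $E(B)=E(Z)$. We may delete elements of $A$ as long as it still spans and contains $0$.

We use three published results.

- **Kupavskii–Weltge [7, Theorem 1].** Every binary pair of dimension $K$ satisfies $|A||B|\le(K+1)2^K$.
- **Erdős [10].** A linear equation in $n$ variables, all with nonzero coefficients, has at most $\binom n{\lfloor n/2\rfloor}$ solutions in $\{0,1\}^n$.
- **Rankin [11].** For fixed $0<\gamma<1$, a set of unit vectors in $\mathbb R^d$ with pairwise inner products at most $\gamma$ has at most $(1-\gamma)^{-d/2+o(d)}$ elements.

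We also use the standard fact that an affine subspace of dimension $d$ contains at most $2^d$ binary vectors, since some projection onto $d$ coordinates is injective on it. Evaluation on a basis taken from the other set shows that the same bound holds for $A$ and for $B$.

A *flat* of $B$ is a subspace $F$ spanned by elements of $B$. Let $A_F$ be the set of restrictions of elements of $A$ to $F$. Then $(A_F,B\cap F)$ is a binary pair. Put
$$\delta(F)=\frac{|A_F|}{2^{\dim F}},\qquad p(F)=\delta(F)\,|B\cap F|\le\dim F+1. \tag{2}$$
For flats $F\subset F'$, each element of $A_F$ has at most $2^{\dim F'-\dim F}$ extensions in $A_{F'}$, so $\delta(F')\le\delta(F)$. For the whole space we write $\delta=|A|/2^K$ and $p=|A||B|/2^K$.

## B Lower bounds for the number of equivalent solutions

Write $\preceq$ for coefficientwise inequality of power series. Let $g(x)=(e^x-1)/x$ and
$$\Gamma(x)=(2g(2x))^m g(x)^{t-m}=\sum_k\Gamma_kx^k,$$
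so that $\Gamma_r=\Phi(K,t,m)$.

**Lemma 1.** For $k\ge1$ we have $\frac t2\Gamma_{k-1}\le k\Gamma_k\le2t\Gamma_{k-1}$. Consequently:

(a) $\Phi(K,t,m)\ge(t/2K)^K$.

(b) $[x^k]e^{ax}\Gamma(x)\le e^{2aK/t}\Gamma_k$ for $a\ge0$ and $0\le k\le K$.

(c) $\Phi(K,t,m+1)\le2e^{2K/t}\Phi(K,t,m)$ for $m<t$.

*Proof.* Comparing coefficients gives $g/2\preceq g'\preceq g$, and hence $\frac t2\Gamma\preceq\Gamma'\preceq2t\Gamma$. This is the first claim. It gives $\Gamma_{k-1}\le(2K/t)\Gamma_k$ for $k\le K$, which implies (a) and (b). Part (c) follows from (b) and $e^{2x}-1\preceq2e^x(e^x-1)$. $\square$

**Lemma 2.** Let $B'$ be a finite spanning subset of $\mathbb R^t$. Suppose that exactly $Q$ sequences in $(B')^K$ span $\mathbb R^t$. Then
$$\tfrac14\,2^{rK}Q/K!\le E(B'\times\{0,1\}^r)\le2^{rK}Q/K!.$$

*Proof.* Every ordered basis projects to a spanning sequence, which gives the upper bound.

Fix a spanning sequence and reorder it so that its first $t$ terms are independent. Choose the second components independently and uniformly from $\{0,1\}^r$. If the first $t+i$ resulting vectors are independent, their span meets each set $\{b'\}\times\mathbb R^r$ in an affine subspace of dimension $i$. The next vector lies in this span with probability at most $2^{i-r}$. So we obtain a basis with probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$. $\square$

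**The first family.** For $Z_{K,t,m}$, let $B'$ be the union of the pairs $\{e_i,e_i+e_t\}$ for $i\le m$ and the singletons $\{e_i\}$ for $m<i\le t$. Every element of $B'\times\{0,1\}^r$ is a candidate. There are $K!\,\Phi(K,t,m)$ sequences meeting all $t$ of these sets, and each of them spans. Hence
$$E(Z_{K,t,m})\ge\tfrac14\,2^{rK}\Phi(K,t,m)\ge\tfrac14\Big(\frac{2^rt}{2K}\Big)^K. \tag{3}$$
Lemmas 1 and 2 also give
$$E(Z_{K,t})\le2^{rK}[x^K]e^x(e^x-1)^t\le e^{2K/t}2^{rK}\Phi(K,t,0).$$
For fixed $r$, Lemma 1 shows that $\Phi(K,t,0)=\Theta_r(K^r)$.

When $r=1$, there are $2^{K-1}$ bases containing $e_K$. A basis avoiding $e_K$ contains one whole pair $\{e_i,e_i+e_K\}$ and one element of each other pair. This gives $(K-1)2^{K-2}$ more bases and a total of $(K+1)2^{K-2}$, as in [5].

**The second family.** The candidates of $Z'_{K,n,k}$ include $\{0\}^n\times\{0,1\}^{K-n}$. By Lemma 2 with $t=0$, this set contains at least $\frac142^{(K-n)^2}/K!$ bases of its span. For each $i\le n$ there are $2^{K-n-k}$ further candidates, namely $e_i$ plus any sum of distinct outliers. Choosing one for each $i$ gives
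$$E(Z'_{K,n,k})\ge\tfrac14\,2^{K(K-n)-nk}/K!. \tag{4}$$

## C Chains of flats

Consider a chain $F_{j_0}\subset\dots\subset F_K$ of flats of $B$ with $\dim F_j=j$. Write $A_j,\delta_j,p_j$ for $A_{F_j},\delta(F_j),p(F_j)$.

Let $Y_j$ be the set of elements of $A_{j-1}$ with two extensions in $A_j$. For $i\ge j$, an element of $A_i$ *splits at $j$* if its restriction to $F_{j-1}$ lies in $Y_j$. Put
$$L_j=(B\cap F_j)\setminus F_{j-1},\qquad \Delta_j=\delta_{j-1}-\delta_j,\qquad \theta_j=\frac{|Y_j||L_j|}{2^{j-1}}.$$

The next lemma is a form of the orthogonality count in [7, Claim 5], and Lemma 4 refines the induction used there.

**Lemma 3.** For $i\ge j$, at most $2^i\Delta_j$ elements of $A_i$ fail to split at $j$. If $Y_j\ne\emptyset$, then the following also hold.

(a) The elements of $A$ that split at $j$ lie in an affine subspace $S_j$ of codimension $q\ge\log|L_j|$. Moreover, $\theta_j\le1$ and $\delta_j\le2^{-q}+\Delta_j$.

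(b) There is a subspace $T_j\subset F_{j-1}$ of dimension at least $\log|L_j|-1$ on which every element that splits at $j$ vanishes.

*Proof.* Since $|A_j|=|A_{j-1}|+|Y_j|$, exactly $|A_{j-1}|-|Y_j|=2^j\Delta_j$ elements of $A_j$ fail to split. Each has at most $2^{i-j}$ extensions in $A_i$.

Let $\nu$ be the difference of the two extensions of an element of $Y_j$. Its kernel is $F_{j-1}$, so $\nu(b)=\pm1$ for all $b\in L_j$. Any other such difference is a multiple of $\nu$ with the same property, and hence equals $\pm\nu$.

For $b\in L_j$, define the affine function $\tilde b=b$ if $\nu(b)=1$, and $\tilde b=1-b$ otherwise. Whenever $a$ and $a+\nu$ lie in $A_j$, every $\tilde b$ equals $0$ at $a$ and $1$ at $a+\nu$. So the splitting elements lie in the set $S_j$ on which all the $\tilde b$ agree.

The codimension $q$ of $S_j$ is the dimension of the affine hull of the $\tilde b$. These are distinct binary functions on $A$, so $|L_j|\le2^q$. The same equations define an affine subspace of codimension $q$ in the dual of $F_j$, so $2|Y_j|\le2^{j-q}$. This gives $\theta_j\le1$ and $\delta_j=2|Y_j|/2^j+\Delta_j\le2^{-q}+\Delta_j$.

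For (b), take at least half of $L_j$ with a common value of $\nu$, and let $T_j$ be the span of their differences. $\square$

**Lemma 4.** For each $0<\tau<1$ there are $0<\alpha<1$ and $j_*$ with the following property. If $j_*\le j_0\le K$ and $\delta\ge2^{-(1-\tau)j_0}$, then some chain satisfies
$$p\le w_{j_0}p_{j_0}+\sum_{j>j_0}w_{j-1}\theta_j,\qquad\text{where } w_j=(\delta/\delta_j)^\alpha\le1. \tag{5}$$

*Proof.* We construct the chain downwards. Given $F_j$ with $j>j_0$, we have $|A_j|\ge\delta2^j\ge2^{\tau j}$. The sign vectors $(1-2\langle a,b\rangle)_{b\in B\cap F_j}$, for $a\in A_j$, are distinct and lie in a space of dimension $j+1$. By Rankin's bound, two of them have normalized inner product at least some $\gamma=\gamma(\tau)\in(0,1)$.

The corresponding $a\ne a'$ agree on a fraction at least $(1+\gamma)/2$ of $B\cap F_j$. The elements on which they agree lie in the kernel of $a-a'$, so they are contained in a flat $F_{j-1}\subset F_j$ of dimension $j-1$.

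Put $y=|Y_j|/|A_{j-1}|$ and $\lambda=|L_j|/|B\cap F_{j-1}|$. Then $0\le y\le1$ and $\lambda\le1-\gamma$. With $\alpha=\gamma/4$,
$$\frac{p_j}{p_{j-1}}=\frac{(1+y)(1+\lambda)}2=1+y\lambda-\frac{(1-y)(1-\lambda)}2\le(1+y\lambda)\big(1-\alpha(1-y)\big),$$
$$\frac{w_j}{w_{j-1}}=\Big(\frac2{1+y}\Big)^\alpha\le(2-y)^\alpha\le1+\alpha(1-y).$$
Since $p_{j-1}y\lambda=\theta_j$, we get $w_jp_j\le w_{j-1}p_{j-1}+w_{j-1}\theta_j$. Summing over $j$ proves (5). $\square$

Let $P$ be a set of size $2^{K-s}$ in dimension $K$, and let $h\ge0$. Call $P$ *$h$-spread* if every linear subspace of codimension at least $s/8$ misses more than $2^{-h}|P|$ of its elements.

**Lemma 5.** Let $\delta=2^{-s}$ with $s\ge4$, and suppose that $A$ is $h$-spread. For every chain and every $0<\alpha<1$,
$$\sum_{j>j_0}w_{j-1}\theta_j\le C_\alpha(h+1)+2K\,2^{-\alpha s/2}.$$

*Proof.* We have $\theta_j\le\min(1,\delta_{j-1}|L_j|)$. So if $|L_j|\le2^{s/2+1}$, then
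$$w_{j-1}\theta_j\le w_{j-1}\theta_j^\alpha\le(\delta|L_j|)^\alpha\le2\cdot2^{-\alpha s/2}.$$
Call the remaining indices with $Y_j\ne\emptyset$ *large*. They satisfy $\dim T_j>s/2$.

For an integer $k\ge0$, the indices with $2^k\delta\le\delta_{j-1}<2^{k+1}\delta$ form an interval $[u,v]$, possibly empty. Each of them contributes at most $2^{-\alpha k}$. It therefore suffices to show that this interval has $O(h+k+1)$ large indices.

Let $J$ consist of the large $j\in[u,v-1]$ with $\Delta_j\le2^k\delta/20$. The $\Delta_j$ in the interval sum to less than $2^{k+1}\delta$, so $J$ omits at most 41 large indices.

*A common subspace.* Take at most ten indices of $J$. By Lemma 3 and $\delta_{v-1}\ge2^k\delta$, at least half of $A_{v-1}$ splits at all of them. These elements vanish on the sum $T$ of the corresponding $T_j$. Thus $\delta/2\le2^{-\dim T}$, that is, $\dim T\le s+1$.

Now start with $T=0$, and add a subspace $T_j$ with $j\in J$ whenever this raises the dimension by more than $s/8$. Ten additions are impossible, because $10s/8\ge s+1$. We end with
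$$\dim T\le s+1,\qquad \dim(T\cap T_j)>3s/8\quad\text{for all } j\in J.$$

*Most elements split often.* Let $n(a)$ be the number of indices of $J$ at which $a\in A$ fails to split. Restriction defines a forest with roots $A_{u-1}$ and leaves $A$. Give each root weight one and divide the weight equally at every split. Then the leaf $a$ has weight at least $2^{n(a)-(K-u+1)}$, so
$$\sum_{a\in A}2^{n(a)}\le2^K\delta_{u-1}<2^{k+1}|A|.$$
Hence $A^*=\{a:n(a)\le h+k+1\}$ misses at most $2^{-h}|A|$ elements. As $A$ is $h$-spread, the span of $A^*$ has codimension less than $s/8$.

*Double counting.* We can now choose at most $s+1$ elements of $A^*$ whose common kernel in $T$ has dimension less than $s/8$. For each $j\in J$, at least $s/4$ of them are nonzero on $T\cap T_j$, and these fail to split at $j$. Therefore
$$|J|\,s/4\le(s+1)(h+k+1),$$
and so $|J|\le5(h+k+1)$. $\square$

**Lemma 6.** If $|B|=2^{K-s}$ and $B$ is not $h$-spread, then $E(B)\le(2e|B|/K)^K\,2^{-hs/8}$.

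*Proof.* Some subspace of codimension $q\ge s/8$ misses at most $2^{-h}|B|$ elements. Every basis has at least $q$ elements outside it. So there are at most $\binom Kq2^{-hq}|B|^K$ ordered bases. Divide by $K!\ge(K/e)^K$. $\square$

## D Structure of nearly extremal pairs

Call a flat $G$ of $B$ a *core* if there is a basis $b_1,\dots,b_n\in B$ modulo $G$ such that every element of $B\setminus G$ lies in some $G+\mathbb Rb_i$. The *classes* of the core are the sets $(B\cap(G+\mathbb Rb_i))\setminus G$. Every basis meets every class.

A *fiber* over a flat $F$ is the set of elements of $A$ with a given restriction to $F$. Let $\sigma(F)\le1$ be the size of the largest fiber divided by $2^{K-\dim F}$. Erdős's bound was applied to uniqueness of binary factorizations in [2], and we use it here to find a core.

**Lemma 7.** If $\sigma(F)>3/4$, then $F$ is a core. If $\sigma(F)\ge\sigma_0>0$, then $F$ lies in a core of dimension at most $\dim F+C(\sigma_0)$.

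*Proof.* Choose a basis modulo $F$ from $B$. If $F$ is not a core, then some $b\in B$ is congruent modulo $F$ to a combination of $k\ge2$ of these vectors, all with nonzero coefficients. Let $F'$ be spanned by $F$ and these $k$ vectors.

On a fiber over $F$, the values of these vectors and of $b$ satisfy one fixed linear equation. By Erdős's bound, the fiber divides into at most $\kappa_k2^k$ fibers over $F'$, where
$$\kappa_k=2^{-k}\binom{k+1}{\lfloor(k+1)/2\rfloor}.$$
Thus $1\ge\sigma(F')\ge\sigma(F)/\kappa_k$.

We have $\kappa_k\le3/4$ for $k\ge2$, which proves the first claim. For the second, repeat the step with $F'$ in place of $F$. The number of repetitions is bounded in terms of $\sigma_0$. Since $\kappa_k\to0$, so is the value of $k$ in each repetition. $\square$

In particular, if $\delta>3/4$, then the zero subspace is a core, and $B$ consists of $0$ and one basis.

**Lemma 8.** Let $C_0$ be a sufficiently large constant and let $C_0\sqrt K\le t\le K$. Suppose that $2^{t-1}<|A|\le2^t$ and $E(B)\ge\frac14(2^rt/2K)^K$. Then $B$ has a core $G$ with
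$$\dim G=r+O(1),\qquad \delta(G)=O(K2^{-r}).$$

*Proof.* Since $t\ge C_0^2$, we may treat $t$ as large.

*Step 1: $B$ is spread.* From $E(B)\le(e|B|/K)^K$ we get $|B|\ge t2^r/(8e)$, and hence $p\ge t/44$. Write $|B|=2^{K-s}$. Then $2^s=|A|/p$, and (2) gives $t/2\le s\le t$.

Let $\alpha$ be given by Lemma 4 for $\tau=1/601$, and put $\eta=1/(4C_\alpha)$. Suppose that $B$ is not $\eta p$-spread. Put $z=p/t\ge1/44$. Lemma 6, together with $|B|\le2p2^r$, gives
$$2^{\eta C_0^2z/16}\le2^{\eta pt/(16K)}\le32ez.$$
For large $C_0$ this fails for every $z\ge1/44$. So $B$ is $\eta p$-spread.

*Step 2: many rows lie in dimension slightly above $t$.* Put $j_0=\lceil t+t/600\rceil$. If $j_0\ge K$, let $(A',B')=(A,B)$.

Otherwise, apply Lemmas 4 and 5 with the roles of $A$ and $B$ exchanged. The sum in (5) is at most
$$p/4+C_\alpha+2K2^{-\alpha t/4}\le p/2.$$
Thus $w_{j_0}p_{j_0}\ge p/2$. Since $p_{j_0}\le j_0+1\le2t$, we also have $w_{j_0}\ge1/176$.

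Here $F_{j_0}$ is a flat of $A$. Let $A'=A\cap F_{j_0}$, and let $B'$ be the set of restrictions of $B$ to this flat. The bound on $w_{j_0}$ says that $|B'|/2^{j_0}=O(|B|/2^K)$. Together with $p_{j_0}\ge p/2$, this gives $|A'|=\Omega(|A|)$.

In both cases, $(A',B')$ is a binary pair whose dimension $K'$ and parameter $p'$ satisfy
$$K'\le t+t/600+1,\qquad p'\ge t/88,\qquad |A'|=\Theta(2^t).$$

*Step 3: many rows lie in dimension $t+O(1)$.* The density $\delta'=|A'|/2^{K'}$ is at least $2^{-t/400}$. Apply Lemma 4 to $(A',B')$, now with $\tau=1/2$ and $j_0=\lceil t/200\rceil$.

By (2), the first term of (5) is at most $t/176$. So the sum is at least $t/176$. It has at most $2t$ terms, each at most one. Therefore at least $t/352$ of the terms are at least $1/704$.

For these indices, $\theta_j=\Omega(1)$ and $\delta_{j-1}=O(\delta')$. Their $\Delta_j$ thus sum to $O(\delta')$, and one of them has $\Delta_j\le\delta'/2$. By Lemma 3, the corresponding $S_j$ contains at least half of $A'$. Moreover, $|L_j|\ge\theta_j/\delta_{j-1}=\Omega(1/\delta')$, so
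$$2^{\dim S_j}\le2^{K'}/|L_j|=O(2^t).$$
The linear span $V$ of $A'\cap S_j$ is therefore a flat of $A$ with $|A\cap V|=\Omega(2^t)$ and $\dim V=t+O(1)$.

*Step 4: the core.* By the Kupavskii–Weltge bound applied in $V$, the elements of $B$ have $O(t)$ distinct restrictions to $V$. Since $|B|=\Omega(t2^r)$, some set $P\subset B$ of size $\Omega(2^r)$ has a common restriction. Let $F$ be the span of $P$ and fix $b_0\in P$.

We have $F\subset V^\perp+\mathbb Rb_0$ and $|P|\le2^{\dim F}$. Hence $\dim F=r+O(1)$. By (2), $\delta(F)\le(K+1)/|P|=O(K2^{-r})$.

The set $A\cap V$ meets at most two fibers over $F$, according to the value at $b_0$. Thus $\sigma(F)=\Omega(1)$. Lemma 7 gives a core $G\supset F$ of dimension $r+O(1)$, and $\delta(G)\le\delta(F)$. $\square$

**Lemma 9.** Let $\mu>0$ and $0\le m\le t$. Let $G$ be a core with $n=t+O(1)$ classes. Suppose that:

- $B\cap G$ and all classes have size $O(\mu)$;
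- at most $O(\log K)$ classes have size greater than $2\mu$;
- at most $m+O(\log K)$ classes have size greater than $\mu$.

Then $E(B)\le K^{O(K/t)}\mu^K\Phi(K,t,m)$.

*Proof.* Let $\lambda_0\mu=|B\cap G|$, and let $\lambda_1\mu,\dots,\lambda_n\mu$ be the class sizes. Counting sequences that meet every class gives
$$E(B)\le\mu^K[x^{K-n}]\;e^{\lambda_0x}\prod_{i=1}^n\lambda_ig(\lambda_ix).$$

Set aside the $O(\log K)$ largest classes, so that at most $t$ remain, none with $\lambda_i>2$ and at most $m$ with $\lambda_i>1$. The product over the remaining classes is $\preceq\Gamma(x)$. Each factor set aside is $\preceq O(1)e^{O(1)x}$. Therefore
$$E(B)\le K^{O(1)}\mu^K[x^{K-n}]e^{ax}\Gamma(x),\qquad a=O(\log K).$$
By Lemma 1, the last coefficient is at most $e^{2aK/t}\Gamma_{K-n}\le e^{2aK/t}(2K)^{|n-t|}\Gamma_r$. $\square$

## E Proofs for theorems

### Theorem 1

*Lower bound.* For $K<36$ the claim holds after adjusting $c$, so let $K\ge36$.

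If $\ell\ge\sqrt K$, apply (3) with $t=\lceil\log M\rceil\ge\ell/2$ and $m=0$. This gives $E_{\max}(K,M)^{1/K}=\Omega(2^K\ell/(MK))$.

If $\ell\le\sqrt K$, put $k=\lfloor K/(2\ell)\rfloor$ and $n=\lceil\log(M/(k+1))\rceil$. Then $0\le n\le3\ell$, so $n+k\le K$ and $nk\le3K/2$. Also $2^{-n}\ge K/(4\ell M)$. The model $Z'_{K,n,k}$ has at least $M$ distinct rows, and (4) gives $E_{\max}(K,M)^{1/K}=\Omega(2^K/(M\ell))$.

*Upper bound.* Take the binary pair of an extremal $Z$, and delete rows so that $|A|=\max(M,K+1)$. We have $|B|\le p2^K/M$ and $E(B)\le(e|B|/K)^K$. So the claim holds if $p\le C_1(\ell+K/\ell)$, where $C_1$ is a large constant.

Suppose instead that $p>C_1(\ell+K/\ell)$. Since $p\le K+1$, we have $\ell\ge C_1/2$. Writing $|B|=2^{K-s}$, so that $2^s=|A|/p$, we get
$$\ell/2\le\ell-2\le s\le\ell+\log K\le2(\ell+K/\ell)\le2p/C_1.$$
Let $j_0=\lceil2s\rceil$. For large $C_1$ we have $j_0\ge j_*$ and $j_0+1\le p/4$, so in particular $j_0\le K$.

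Apply Lemma 4 with $\tau=1/2$ and the roles of $A$ and $B$ exchanged, and put $\eta=1/(4C_\alpha)$. If $B$ were $\eta p$-spread, then (2) and Lemma 5 would give
$$p\le\frac p4+\frac p4+C_\alpha+2K2^{-\alpha\ell/4}.$$
The last two terms are $O(1+K/\ell)$, so this is impossible for large $C_1$.

Hence Lemma 6 applies. With $z=p\ell/K$, it yields
$$E(B)^{1/K}\le\frac{2e\,p\,2^K}{KM}\,2^{-\eta p\ell/(16K)}=\frac{2^K}{M\ell}\cdot2e\,z\,2^{-\eta z/16}=O\Big(\frac{2^K}{M\ell}\Big).\qquad\square$$

### Theorem 2

The definition of $m$ gives $0\le m<t$ and
$$2^{t-2-m}<M-2^{t-1}\le2^{t-1-m}.$$
So $Z_{K,t,m}$ has at least $M$ distinct rows, and (3) is the lower bound.

For the upper bound, take the pair of an extremal $Z$ and delete rows so that $|A|=M$. By (3), Lemma 8 applies and gives a core $G$. The set $B\cap G$ and all classes have size at most $2^{\dim G+1}=O(2^r)$.

Form a chain starting at $G$ by adjoining the classes in decreasing order of size. The sets $L_j$ of this chain are exactly the classes. If $q$ is an integer and $|L_j|>2^{q-1}$, then Lemma 3 gives $\delta_j\le2^{-q}+\Delta_j$. This also holds when $Y_j=\emptyset$, since then $\delta_j=\Delta_j$. Equivalently,
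$$\delta_j-2^{-q}\le\tfrac12(\delta_{j-1}-2^{-q}).$$
Consequently, if the $i$ largest classes all have size greater than $2^{q-1}$, then
$$\delta\le\delta_{\dim G+i}\le2^{-q}+O(K2^{-r-i}). \tag{6}$$

Now $\delta>2^{-r-1}+2^{-r-m-2}$. Taking $q=r+2$ in (6) shows that $O(\log K)$ classes have size greater than $2^{r+1}$. Taking $q=r+1$ shows that at most $m+O(\log K)$ classes have size greater than $2^r$. Lemma 9 with $\mu=2^r$ completes the proof. $\square$

### Theorem 3

We may assume that $\epsilon\le1/4$ and $E(Z)\ge E(Z_{K,t})$. Take the pair of $Z$ and delete rows so that $|A|=\lceil(\frac34+\epsilon)2^t\rceil$. By (3), Lemma 8 applies. Form the chain used in the proof of Theorem 2, for which (6) holds as before.

*Many classes are large.* Suppose that at most $2\log K$ classes have size greater than $2^{r-1}$. Lemma 9 with $\mu=2^{r-1}$ and $m=0$ gives
$$E(Z)\le2^{-K}K^{O(\sqrt K)}\,2^{rK}\Phi(K,t,0).$$
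This contradicts (3) for large $K$. So more than $2\log K$ classes have size greater than $2^{r-1}$.

*Most rows lie in dimension $t$.* Apply (6) with $q=r$. After the first $\lceil\log K\rceil$ of these classes, the density is $O(2^{-r})$. The values $\Delta_j$ of the remaining ones thus sum to $O(2^{-r})$. For large $K$, one of them has $\Delta_j<\epsilon2^{-r}$.

By Lemma 3, an affine subspace $S$ of codimension at least $r$ contains more than $\frac342^t$ elements of $A$. Necessarily $\dim S=t$, and these elements affinely span $S$.

*The candidates lie in $B_{K,t}$.* Choose $a_0\in A\cap S$. Translate all rows by $-a_0$, and replace $b$ by $-b$ whenever $\langle a_0,b\rangle=1$. This preserves binary products and the number of bases, and it makes $S$ a flat of $A$.

Apply the consequence of Lemma 7 to $A\cap S$. It shows that the restrictions of $B$ to $S$ are $0$ and one basis. Take the dual basis of $S$, and extend it by $r$ elements of $A$ to a basis of the whole space. In these coordinates,
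$$B\subset\{0,e_1,\dots,e_t\}\times\{0,1\}^r=B_{K,t}.$$
Hence $E(Z)\le E(Z_{K,t})$.

*Equality.* Every nonzero element of $B_{K,t}$ lies in a basis, so equality forces $B=B_{K,t}$. This set contains every $e_i$, and it contains $e_i+e_j$ whenever $j>t$ and $i\ne j$. Therefore the images of the zero vector and of all rows of $Z$, including the deleted ones, are binary vectors in which a $1$ in a position $j>t$ is the only $1$. These are rows of $Z_{K,t}$.

Conversely, suppose that an affine map as in the statement exists. Pull back each element of $B_{K,t}$ to an affine function $f$, and replace $f$ by $1-f$ if $f(0)=1$. The resulting functions are distinct candidates of $Z$. Their linear parts differ from the original vectors only by signs and a common invertible map, so $E(Z)\ge E(Z_{K,t})$. $\square$
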